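# Oscillations of the Pessimistic Value in Bounded Parameter Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pessimistic value of a bounded parameter Markov Decision Process (BMDP) converges as the discount factor tends to one. We ask how many times it can rise and fall before it settles. With $n$ states and two actions, the worst case is $2^{\Theta(n)}$ swings from nearly 0 to nearly 1 and back. The number of swings of height $\epsilon$ is at most $(n/\epsilon)^{O(n)}$ however many actions there are. This bound also holds when intervals are replaced by $L_p$ balls, but no such bound holds for relative entropy balls.

The upper bound comes from a finite set of MDPs that approximates the whole uncertainty set for all policies and discount factors at once. As a consequence, the average reward theory of BMDPs extends to compact action sets, both for intervals and for $L_p$ balls.

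## 1 Introduction

The transition probabilities of a Markov Decision Process (MDP) are often known only approximately. A bounded parameter MDP (BMDP) [1] records an interval for each of them and so describes a family $\mathcal M$ of MDPs. The pessimistic criterion judges a policy by its return in the least favourable member of $\mathcal M$. We write $\mathbf V^{\rm pes}_\alpha$ for the best normalized return that can be guaranteed at discount factor $\alpha$.

Tewari and Bartlett [2] proved that $\mathbf V^{\rm pes}_\alpha$ tends to the optimal average reward as $\alpha\to1$. They compute this limit by an algorithm that follows the curve $\alpha\mapsto\mathbf V^{\rm pes}_\alpha$. Their analysis concerns the last stretch of the curve, where a single policy and a single MDP stay optimal. It uses two finiteness properties: there are finitely many actions, and finitely many members of $\mathcal M$ account for all worst cases. They close by asking about other metrics and about relative entropy.

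We ask what happens before the last stretch. How many times can the value appear to be 0, then 1, then 0 again? Does the number of states alone limit this, and does the answer depend on how uncertainty is represented?

With $n$ states and two actions, the largest possible number of such swings is $2^{\Theta(n)}$. The iterates of the algorithm in [2] can swing exponentially often too. For intervals and $L_p$ balls, we bound the number of swings independently of the action set. For the relative entropy balls of Burnetas and Katehakis [3], seven states allow arbitrarily many swings.

The bound rests on a version of the second finiteness property for curved sets. With $L_p$ balls, a set of $(n/\epsilon)^{O(n)}$ MDPs contains a worst case, up to a factor $1+\epsilon$, for every policy and every discount factor. For fixed $\epsilon$ this size is optimal up to the constant in the exponent. The same set lets us drop the first finiteness property: the average reward limit exists, and the algorithm converges to it, for compact action sets.

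Several qualitative results are known. Discounted values are eventually monotone in finite stochastic games [4] and in games with a definable Shapley operator [5]. Grand-Clément, Petrik and Vieille [6] prove convergence for arbitrary compact uncertainty sets when the action set is finite; see also [7]. Interval models with continuous actions appear in [8]. When both players have compact action sets, however, the value can oscillate forever, as shown by Vigeral [9], Ziliotto [10], and Sorin and Vigeral [11]. Our convergence theorem allows both players infinitely many choices and needs no definability or ergodicity assumption. To our knowledge, it and the exponential lower bound are new.

We borrow three ideas. Balancing two exit problems against each other comes from [11]. Repeated folding is familiar from the approximation of the disc by Ben-Tal and Nemirovski [12]. Lemma 7 is a one-sided relative of Solan's theorem [13] that small relative changes in transition probabilities have a small effect at every discount factor.

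Section 2 fixes notation and proves an interpolation lemma. Section 3 constructs the oscillating examples. Section 4 gives the finite set of MDPs, the upper bounds and the average reward theorem. The geometric lemma about $L_p$ balls is proved in the appendix.

## 2 Preliminaries

A *model* consists of a set $S$ of $n\ge2$ states, a possibly infinite set $A$ of actions, a reward function $R:S\to[0,1]$, and a nonempty compact convex set $\mathcal C_{i,a}$ of probability vectors for each state $i$ and action $a$. An MDP $M\in\mathcal M$ is a choice of rows $M(i,a)\in\mathcal C_{i,a}$. A policy is a map $\mu:S\to A$. For $\alpha\in(0,1)$ let

$$V_{\alpha,\mu,M}(i):=(1-\alpha)\,\mathbb E_{\mu,M}\Big[\sum_{k\ge0}\alpha^kR(s_k)\,\Big|\,s_0=i\Big].$$

Its limit as $\alpha\to1$ is the average reward $V_{\mu,M}(i)$. Define

$$V^{\rm pes}_{\alpha,\mu}:=\inf_M V_{\alpha,\mu,M},\qquad \mathbf V^{\rm pes}_\alpha:=\sup_\mu V^{\rm pes}_{\alpha,\mu},\qquad V^*_{\alpha,M}:=\sup_\mu V_{\alpha,\mu,M},$$

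and define $V^{\rm pes}_\mu$ and $\mathbf V^{\rm pes}$ from $V_{\mu,M}$ in the same way. Suprema, infima and inequalities between vectors are taken componentwise.

We consider three kinds of sets. Let $\Delta(J)$ denote the probability vectors supported on $J\subseteq S$. Let $\hat q\in\Delta(J)$ and $\rho\ge0$.

- An *interval set* is $\{q\in\Delta(S): l\le q\le u\}$.
- An *$L_p$ ball* is $\{q\in\Delta(J):\|q-\hat q\|_p\le\rho\}$.
- A *relative entropy ball* is $\{q\in\Delta(J):\sum_j\hat q_j\log(\hat q_j/q_j)\le\rho\}$.

The parameters $l,u,J,\hat q,\rho$ may depend on $(i,a)$ in any way. A single point is a set of each kind. In a BMDP, all sets are interval sets. In an *$L_p$ model*, each set is an interval set or an $L_p$ ball, for one fixed $p\in[1,\infty]$. Constants in $O(\cdot)$ depend only on $p$.

We use the operators

$$(TV)(i):=\sup_a\min_{q\in\mathcal C_{i,a}}q^TV,\quad (T_\mu V)(i):=\min_{q\in\mathcal C_{i,\mu(i)}}q^TV,\quad (T_MV)(i):=\sup_aM(i,a)^TV .$$

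They are monotone, positively homogeneous, and commute with adding constants. Moreover, $T_\mu$ is concave and $T_M$ is convex. Put $\lambda:=(1-\alpha)/\alpha$. By the usual contraction argument [2,14], $\mathbf V^{\rm pes}_\alpha$ is the unique solution of

$$TV-V=\lambda(V-R). \tag{1}$$

Iterating the monotone contraction $W\mapsto(1-\alpha)R+\alpha TW$ gives the comparison principle

$$TW-W\le\lambda(W-R)\ \Longrightarrow\ \mathbf V^{\rm pes}_\alpha\le W, \tag{2}$$

which also holds with both inequalities reversed. The same statements hold for $T_\mu$ and $V^{\rm pes}_{\alpha,\mu}$, and for $T_M$ and $V^*_{\alpha,M}$.

Algorithm 2 of [2] starts from $V^{(0)}=0$ and computes $V^{(k+1)}=\frac1{k+2}R+\frac{k+1}{k+2}TV^{(k)}$. In terms of $U^{(k)}:=(k+1)V^{(k)}$, this reads

$$U^{(k+1)}=R+TU^{(k)}. \tag{3}$$

A function or sequence $F$ makes *$k$ swings across $[x,y]$* if there are $t_0<t_1<\dots<t_{2k}$ with $F(t_j)\le x$ for even $j$ and $F(t_j)\ge y$ for odd $j$. We call these points valleys and peaks, and we call $y-x$ the height.

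The next lemma says that a lone maximizer cannot produce a peak between two similar value vectors.

**Lemma 1.** *Let $\alpha_1<\alpha_2<\alpha_3$. If $V_k=V^*_{\alpha_k,M}$ and $\|V_1-V_3\|_\infty\le\gamma$, then $V_2\le V_3+\gamma$. If instead $V_k=V^{\rm pes}_{\alpha_k,\mu}$ and $\|V_1-V_3\|_\infty\le\gamma$, then $V_2\ge V_3-\gamma$.*

*Proof.* Write $\lambda_2=\theta\lambda_1+(1-\theta)\lambda_3$ and put $\theta':=\theta\lambda_1/\lambda_2\in[\theta,1]$. Let $W:=\theta V_1+(1-\theta)V_3+(\theta'-\theta)\gamma$. By convexity and (1),

$$\begin{aligned}T_MW-W&\le\theta\lambda_1(V_1-R)+(1-\theta)\lambda_3(V_3-R)\\&=\lambda_2\big(\theta'V_1+(1-\theta')V_3-R\big)\le\lambda_2(W-R).\end{aligned}$$

By (2), $V_2\le W\le V_3+\gamma$. For the second claim, replace $\gamma$ by $-\gamma$ and use concavity. ∎

## 3 Existence of Many Swings

### 3.1 Intervals

**Theorem 2.** *For every $m\ge1$ and $\delta\in(0,1/2)$, there is a BMDP with $4m+7$ states, two actions, rewards in $\{0,1\}$ and a state $s$ such that:*

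1. *The function $\alpha\mapsto\mathbf V^{\rm pes}_\alpha(s)$ makes $2^{m-1}$ swings across $[\delta,1-\delta]$.*
2. *Each policy $\mu$ has $V^{\rm pes}_{\alpha,\mu}(s)>\delta$ at no more than one of these $2^{m-1}$ peaks.*
3. *The sequence $k\mapsto V^{(k)}(s)$ makes $2^{m-1}$ swings across $[\delta,1-\delta]$.*

Thus one policy suffices near $\alpha=1$, but exponentially many are needed to be even roughly optimal for every $\alpha$.

We first describe a frame that serves both examples of this section. It has a base state $s$, absorbing states $\top$ and $\bot$, and two slow states $c^+$ and $c^-$. Each slow state moves to $s$ with probability $\tau$ and otherwise stays where it is. The reward is 1 at $\top$ and $c^+$ and is 0 elsewhere.

From $s$ the process moves, with probability $1/2$ each, to the roots of two disjoint *modules*. A module is a finite set of states with an acyclic transition graph and three exits.

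- In *nature's module* the agent has no choices, and the exits are $(c^+,\top,s)$.
- In the *agent's module* there are finitely many actions and no uncertainty, and the exits are $(c^-,\bot,s)$.

Assign the costs $(t,1,0)$ to the three exits. The *cost* of a state in a module is the least expected exit cost that the owner of the module can achieve from it. Let $f(t)$ and $g(t)$ be the costs of nature's root and the agent's root. Both are concave in $t$.

**Lemma 3.** *Fix the modules and a number $t\in(0,1)$ with $f(t)+g(t)>0$. Let $\alpha$ be determined by $\lambda=\tau t/(1-t)$. Then*

$$\lim_{\tau\to0}\mathbf V^{\rm pes}_\alpha(s)=\frac{f(t)}{f(t)+g(t)} .$$

*Proof.* Let $V$ be a limit point of $\mathbf V^{\rm pes}_\alpha$ and put $v:=V(s)\in[0,1]$. Equation (1) gives, for every $\tau$ and hence in the limit,

$$V(\top)=1,\quad V(\bot)=0,\quad V(c^+)=v+t(1-v),\quad V(c^-)=v-tv .$$

At the other states $T$ does not depend on $\tau$. Since $\lambda\to0$, we have $V=TV$ there.

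The exits of nature's module have values $v+(1-v)(t,1,0)$, and those of the agent's module have values $v-v\,(t,1,0)$. By backward induction, the roots have values $v+(1-v)f(t)$ and $v-v\,g(t)$. Their average is $v$, so $(1-v)f(t)=v\,g(t)$. ∎

*Proof (of Theorem 2).* Let $B:=2^{m+3}/\delta$. Each module is a copy of the following ladder of $2m+1$ states, in which $X_0$ denotes the first exit.

- $Y_0$ moves to the second exit with probability $B^{-2^m-1}$, and otherwise to $s$.
- For $1\le k\le m$, $X_k$ moves to each of $X_{k-1}$ and $Y_{k-1}$ with probability $\frac12B^{-2^{m-k}}$, and otherwise to $s$.
- For $1\le k\le m$, at $Y_k$ the owner chooses between $X_{k-1}$ and $Y_{k-1}$.

The agent chooses through two deterministic actions. Nature chooses through the interval $[0,1]$ on each of the two successors. Nature's root is $Y_m$ and the agent's root is $X_m$.

In both copies the costs satisfy $x_0=t$, $y_0=B^{-2^m-1}$ and

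$$x_k=B^{-2^{m-k}}\,\frac{x_{k-1}+y_{k-1}}2,\qquad y_k=\min(x_{k-1},y_{k-1}).$$

Thus $f=y_m$ and $g=x_m$. Define $\bar x_k,\bar y_k$ by the same recursion, with the maximum in place of the average. By induction, $x_k/\bar x_k$ and $y_k/\bar y_k$ lie in $[2^{-k},1]$. The numbers $\ell_k:=\log_B(\bar x_k/\bar y_k)$ obey

$$\ell_k=|\ell_{k-1}|-2^{m-k}.$$

Take $t_j:=B^{-1-2j}$ for $0\le j\le2^m$. Then $\ell_k=2^{m-k}-2j_k$, where $j_0=j$ and $j_k=\min(j_{k-1},\,2^{m-k+1}-j_{k-1})$. Each step preserves parity, and $j_m\in\{0,1\}$. Hence $\ell_m=(-1)^j$. It follows that $f(t_j)/g(t_j)\le\delta/8$ for even $j$ and $g(t_j)/f(t_j)\le\delta/8$ for odd $j$.

Let $\alpha_j$ correspond to $t_j$ as in Lemma 3. These discount factors increase with $j$. For all small enough $\tau$,

$$\mathbf V^{\rm pes}_{\alpha_j}(s)\le\delta/4\quad(j\text{ even}),\qquad \mathbf V^{\rm pes}_{\alpha_j}(s)\ge1-\delta/4\quad(j\text{ odd}). \tag{4}$$

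This proves the first claim.

Fixing a policy $\mu$ replaces $g$ by an affine function $g_\mu\ge g$. Since $f$ is concave, the set where $f\ge\frac\delta2(f+g_\mu)$ is an interval. It contains no $t_j$ with $j$ even, so it contains at most one $t_j$ with $j$ odd. Applying Lemma 3 to each of the finitely many policies gives the second claim for small $\tau$.

For any $\alpha$, induction using (1) and (3) gives

$$U^{(k)}\le\frac{\mathbf V^{\rm pes}_\alpha}{(1-\alpha)\alpha^k},\qquad k-U^{(k)}\le\frac{1-\mathbf V^{\rm pes}_\alpha}{(1-\alpha)\alpha^k}.$$

Put $k_j:=\lfloor1/(1-\alpha_j)\rfloor$. As $\tau\to0$, these integers become distinct and tend to infinity, and $(k_j+1)(1-\alpha_j)\alpha_j^{k_j}\to1/e$. Since $e<4$, the third claim follows from (4). ∎

### 3.2 Relative Entropy

A single relative entropy ball can do the work of an arbitrarily long ladder.

**Theorem 4.** *For every $k\ge1$, $\delta\in(0,1/2)$ and $\rho>0$, there is a model with seven states and $k$ actions in which $\mathbf V^{\rm pes}_\alpha(s)$ makes $k$ swings across $[\delta,1-\delta]$. Its only uncertainty is a relative entropy ball of radius $\rho$ at one state.*

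*Proof.* Let $B:=6/\delta$ and $t_j:=B^{-4(j+1)}$ for $0\le j\le2k$. Choose $\gamma\in(0,1/2)$ with $e^{-\rho/\gamma}\le t_{2k}$, and put $\kappa:=\gamma e^{-\rho/(2\gamma)}$. Then $\kappa/\sqrt{t_j}\le\gamma$ for all $j$.

Nature's module is a single state. Its ball is supported on the three exits and has centre $(\gamma,\gamma,1-2\gamma)$, so its constraint is

$$\gamma\log\frac{\gamma^2}{q_1q_2}+(1-2\gamma)\log\frac{1-2\gamma}{q_3}\le\rho .$$

The second term is at least $-2\gamma$. Hence $\sqrt{q_1q_2}\ge\kappa/e$ throughout the ball. The second term is at most 0 when $q_1+q_2\le2\gamma$. Hence the ball contains the point with $q_1=\kappa/\sqrt{t_j}$ and $q_2=\kappa\sqrt{t_j}$. Since $f(t)=\min_q(q_1t+q_2)$, we get

$$2\kappa\sqrt{t_j}/e\le f(t_j)\le2\kappa\sqrt{t_j}.$$

The agent's module is also a single state, with one action for each odd $j$. This action leads to $c^-$ with probability $\kappa/(B\sqrt{t_j})$, to $\bot$ with probability $\kappa\sqrt{t_j}/B$, and otherwise to $s$. Thus

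$$g(t)=\frac{\kappa\sqrt t}{B}\min_{j\text{ odd}}\Big(\sqrt{t/t_j}+\sqrt{t_j/t}\Big).$$

At $t_j$ we have $g/f\le e/B$ for odd $j$ and $f/g\le2/B$ for even $j$. Lemma 3 completes the proof. ∎

## 4 Bounds That Do Not Depend on the Action Set

### 4.1 A Finite Set of MDPs

**Theorem 5.** *For every $L_p$ model and $\epsilon\in(0,1]$, there is a set $\mathcal N\subseteq\mathcal M$ of size at most $(n/\epsilon)^{O(n)}$ with the following property. For every $\alpha$, some $M\in\mathcal N$ satisfies*

$$\mathbf V^{\rm pes}_\alpha\le V^*_{\alpha,M}\le(1+\epsilon)\mathbf V^{\rm pes}_\alpha .$$

*The same set works for every reward function and after any restriction of the actions available at each state. In particular, for every $\alpha$ and $\mu$, some $M\in\mathcal N$ has $V_{\alpha,\mu,M}\le(1+\epsilon)V^{\rm pes}_{\alpha,\mu}$.*

For BMDPs, the order-based construction of [1] and [2, Lemma 13] already gives this with $n!$ MDPs and no error. The new case is $1<p<\infty$. An ordinary net of each ball does not suffice there, because a tiny additive error in a transition probability can decide the average reward.

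We therefore measure the error of a row against the movement that the row itself causes. Call $M$ *$\eta$-good for* $V\in\mathbb R^S$ if every row $w=M(i,a)$ satisfies

$$w^TV-\min_{q\in\mathcal C_{i,a}}q^TV\le\eta\sum_jw_j\,|V(j)-\zeta|\qquad\text{for all }\zeta\in\mathbb R. \tag{5}$$

The theorem follows from two lemmas. The first is proved in the appendix.

**Lemma 6.** *For every $L_p$ model and $\eta\in(0,1)$, there is a set $\mathcal N\subseteq\mathcal M$ of size at most $(n/\eta)^{O(n)}$ that contains an $\eta$-good MDP for every $V\in\mathbb R^S$.*

**Lemma 7.** *In any model, if $M$ is $\eta$-good for $\mathbf V^{\rm pes}_\alpha$ with $\eta\in(0,1)$, then $V^*_{\alpha,M}\le\big(\frac{1+\eta}{1-\eta}\big)^n\,\mathbf V^{\rm pes}_\alpha$.*

*Proof.* Write $V:=\mathbf V^{\rm pes}_\alpha$ and $\beta:=(1+\eta)/(1-\eta)$. Let $\phi$ be the piecewise linear function with $\phi(0)=0$ and slope $\beta^{N(x)}$ at $x$, where $N(x)$ counts the distinct entries of $V$ that exceed $x$. Then $\phi$ is concave, and $x\le\phi(x)\le\beta^nx$ for $x\ge0$.

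The left and right slopes of $\phi$ at $V(i)$ are $(1+\eta)\sigma_i$ and $(1-\eta)\sigma_i$ for some $\sigma_i>0$. So for all $x$,

$$\phi(x)-\phi(V(i))\le\sigma_i\big(x-V(i)-\eta\,|x-V(i)|\big). \tag{6}$$

Let $W:=\phi\circ V$. For any row $w=M(i,a)$,

$$\begin{aligned}
w^TW-W(i)&\le\sigma_i\Big(w^TV-V(i)-\eta\sum_jw_j|V(j)-V(i)|\Big)&&[\text{ by (6) }]\\
&\le\sigma_i\big((TV)(i)-V(i)\big)&&[\text{ by (5) }]\\
&=\lambda\sigma_i\big(V(i)-R(i)\big)&&[\text{ by (1) }]\\
&\le\lambda\big(W(i)-\phi(R(i))\big)&&[\text{ by (6) }]\\
&\le\lambda\big(W(i)-R(i)\big).
\end{aligned}$$

The comparison principle for $T_M$ gives $V^*_{\alpha,M}\le W\le\beta^nV$. ∎

*Proof (of Theorem 5).* Take $\mathcal N$ from Lemma 6 with $\eta=\epsilon/(5n)$, so that $\beta^n\le1+\epsilon$. The left inequality holds for every $M$, and Lemma 7 gives the right one. Condition (5) does not involve $R$ and remains true when actions are removed. ∎

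The factorial size cannot be avoided, even when a very large error is allowed.

**Theorem 8.** *For every $m\ge2$ and $\delta\in(0,1/2)$, there is a BMDP with $m+3$ states, finitely many actions and a state $s$ with the following property. If $\mathcal N\subseteq\mathcal M$ has fewer than $m!$ members, then some policy $\mu$ has*

$$V^{\rm pes}_\mu(s)<\delta\qquad\text{and}\qquad V_{\mu,M}(s)>1-\delta\ \text{ for all }M\in\mathcal N .$$

*The same inequalities hold for the discounted values when $\alpha$ is close to 1. With $2m+4$ states, all sets can be taken to be $L_p$ balls.*

*Proof.* Let $\theta:=(\delta/5)^2$ and $\xi:=\theta^{m-1/2}$. The states are $s,1,\dots,m$ and the absorbing states $\top,\bot$. Only $\top$ is rewarded, with reward 1.

At $s$ there is no choice of action. The process moves to $\bot$ with probability $\xi$, and nature distributes the remaining mass over $\{1,\dots,m\}$. At a numbered state, an action is a set $J\subseteq\{1,\dots,m\}$. It returns to $s$ with probability $1-\theta$, and nature distributes the mass $\theta$ over $J$. If $J$ is empty, this mass goes to $\top$.

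For a permutation $\pi$, let $\mu_\pi$ play $\{\pi(k+1),\dots,\pi(m)\}$ at state $\pi(k)$. Given $M$, draw a path from $s$ to $\top$ using the rows of $M$, each conditioned on not moving to $s$ or $\bot$. Let $N\le m$ be the number of numbered states on this path. An excursion from $s$ reaches $\top$ with probability $P=(1-\xi)\,\mathbb E\,\theta^N$, and

$$V_{\mu_\pi,M}(s)=P/(P+\xi).$$

Nature can force $N=m$, so $V^{\rm pes}_{\mu_\pi}(s)\le\sqrt\theta<\delta$. If instead $\Pr(N=m)\le1/2$, then $P\ge\theta^{m-1}/4$, and the value is at least $1-4\sqrt\theta>1-\delta$.

For a given $M$, at most one $\pi$ has $\Pr(N=m)>1/2$. Indeed, $\pi(1)$ must receive more than half of the conditioned mass at $s$. This fixes the action at $\pi(1)$, whose row fixes $\pi(2)$ in the same way, and so on. Hence some $\pi$ is served by no member of $\mathcal N$. The inequalities are strict and involve finitely many MDPs, so they persist for $\alpha$ near 1.

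For the last claim, split each non-absorbing state into an exact step followed by a step with uncertainty set $\Delta(J)$. This set is an $L_p$ ball of radius 2. ∎

### 4.2 The Number of Swings

**Theorem 9.** *Suppose that $\alpha\mapsto\mathbf V^{\rm pes}_\alpha(i)$ makes $k$ swings of height $\epsilon>0$.*

1. *In an $L_p$ model, $k\le(n/\epsilon)^{O(n)}$.*
2. *In any model with finitely many actions, $k\le(|A|\lceil2/\epsilon\rceil)^n$.*

*Proof.* Let the swings be across $[x,x+\epsilon]$. Take $\mathcal N$ from Theorem 5 with accuracy $\epsilon/3$, and cut $[0,1]^S$ into $\lceil3/\epsilon\rceil^n$ equal cubes. Label each valley $\alpha$ by an MDP $M$ provided by that theorem, together with a cube containing $V^*_{\alpha,M}$.

Suppose that valleys $\alpha_1<\alpha_3$ have the same label, and let $\alpha_2$ be a peak between them. By Lemma 1,

$$\mathbf V^{\rm pes}_{\alpha_2}(i)\le V^*_{\alpha_2,M}(i)\le V^*_{\alpha_3,M}(i)+\epsilon/3\le x+2\epsilon/3,$$

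which is a contradiction. Hence $k<|\mathcal N|\lceil3/\epsilon\rceil^n$.

For the second bound, label each peak by an optimal policy and by one of $\lceil2/\epsilon\rceil^n$ equal cubes containing its value vector. By the second half of Lemma 1, the value at $i$ stays at least $x+\epsilon/2$ between two peaks with the same label. So all labels are distinct. ∎

Theorems 2 and 9 show that the worst case is $2^{\Theta(n)}$ swings for any fixed height in $(0,1)$ and any fixed $|A|\ge2$. The first bound used only the conclusion of Theorem 5. Theorem 4 therefore shows that, for relative entropy balls, no set of MDPs whose size depends only on $n$ and $\epsilon$ can have that property.

### 4.3 Average Reward with Compact Action Sets

**Theorem 10.** *Consider an $L_p$ model in which $A$ is a compact metric space and each map $a\mapsto\mathcal C_{i,a}$ is continuous in the Hausdorff metric. Then*

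$$\lim_{\alpha\to1}\mathbf V^{\rm pes}_\alpha=\lim_{k\to\infty}V^{(k)}=\mathbf V^{\rm pes}.$$

*Moreover, for every $\epsilon>0$, some policy $\mu$ satisfies $V^{\rm pes}_{\alpha,\mu}\ge\mathbf V^{\rm pes}_\alpha-\epsilon$ for all $\alpha$ close enough to 1.*

We need a classical fact about exact MDPs (see [15]), and we include its short proof.

**Lemma 11.** *Let $A$ be a compact metric space and let the rows of $M$ be continuous in $a$. Put $h:=\sup_\mu V_{\mu,M}$. Then $T_Mh\le h$ and $\limsup_{\alpha\to1}V^*_{\alpha,M}\le h$.*

*Proof.* For finite $F\subseteq A$, let $h_F$ be the optimal average reward of $M$ restricted to $F$. Letting $\alpha\to1$ in its Bellman equation gives $M(i,a)^Th_F\le h_F(i)$ for $a\in F$. As $F$ grows, $h_F$ increases to $h$. Hence $T_Mh\le h$.

Fix $i$. Let $\mu_\alpha$ be optimal at $\alpha$, and let $x_\alpha$ be its normalized discounted occupation measure from $i$. Then $V^*_{\alpha,M}(i)=x_\alpha^TR$. Also $x_\alpha^Th\le h(i)$, because $T_Mh\le h$. Along a sequence attaining the upper limit, we may assume $\mu_\alpha\to\mu$ and $x_\alpha\to x$. By continuity, $x$ is invariant for the chain of $\mu$. Therefore $x^TR=x^TV_{\mu,M}\le x^Th\le h(i)$. ∎

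*Proof (of Theorem 10).* We begin with a fixed policy $\mu$. By Theorem 5, $V^{\rm pes}_{\alpha,\mu}$ is within $\epsilon$ of $\min_{M\in\mathcal N}V_{\alpha,\mu,M}$ for every $\alpha$. So its lower limit is at least $V^{\rm pes}_\mu-\epsilon$. Its upper limit is at most $V_{\mu,M}$ for every $M$. Hence

$$\lim_{\alpha\to1}V^{\rm pes}_{\alpha,\mu}=V^{\rm pes}_\mu . \tag{7}$$

This gives $\liminf\mathbf V^{\rm pes}_\alpha\ge\mathbf V^{\rm pes}$.

By (1) and (7), $T_\mu V^{\rm pes}_\mu=V^{\rm pes}_\mu$. Choose $\alpha$ such that $W:=V^{\rm pes}_{\alpha,\mu}\ge V^{\rm pes}_\mu-\epsilon$. Since $T\ge T_\mu$ and $T_\mu$ is superadditive, induction using (1) and (3) gives

$$U^{(k)}\ge(W-1)/\lambda+k\,(V^{\rm pes}_\mu-\epsilon).$$

Hence $\liminf V^{(k)}\ge\mathbf V^{\rm pes}$ as well.

For the upper limits, fix $\epsilon\in(0,1]$ and take $\mathcal N$ from Lemma 6 with $\eta=\epsilon/(5n)$. We may assume that its members have continuous rows. To see this, replace $A$ by the closure of the set of tuples $\big(a,(M(i,a))_{i\in S,M\in\mathcal N}\big)$. Give each tuple the sets $\mathcal C_{i,a}$ of its first coordinate, and read the rows of $M$ from its other coordinates. The new action set is compact and only duplicates old actions, so pessimistic values and iterates are unchanged. Membership in $\mathcal C_{i,a}$ and condition (5) pass to the closure by Hausdorff continuity. Lemma 7 therefore still yields the conclusion of Theorem 5.

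Restrict the actions to a finite set $F$. Apply that conclusion along a sequence $\alpha\to1$ on which the same $M\in\mathcal N$ is selected. By (7),

$$V_{\mu,M}\le\mathbf V^{\rm pes}+\epsilon\qquad\text{for all }\mu:S\to F. \tag{8}$$

Some $M\in\mathcal N$ satisfies (8) for every finite $F$. Otherwise each $M$ would fail on some finite set, and all would fail on the union of these sets. For this $M$, the vector $h$ of Lemma 11 is at most $\mathbf V^{\rm pes}+\epsilon$. Thus

$$\limsup_{\alpha\to1}\mathbf V^{\rm pes}_\alpha\le\limsup_{\alpha\to1}V^*_{\alpha,M}\le\mathbf V^{\rm pes}+\epsilon .$$

Now choose $\alpha$ such that $W:=V^*_{\alpha,M}\le h+\epsilon$. Since $T\le T_M$, $T_M$ is subadditive and $T_Mh\le h$, induction gives $U^{(k)}\le W/\lambda+k(h+\epsilon)$. So $\limsup V^{(k)}\le\mathbf V^{\rm pes}+2\epsilon$. Both limits follow.

Finally, for each starting state choose a policy that is within $\epsilon/2$ of $\mathbf V^{\rm pes}$ at that state. Let $F$ be the set of actions these policies use. Some policy $\mu$ is optimal for the model restricted to $F$ along a sequence $\alpha\to1$. By (7), $V^{\rm pes}_\mu\ge\mathbf V^{\rm pes}-\epsilon/2$ at all states. The last claim follows from (7) and the first limit. ∎

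## 5 Conclusion

The pessimistic value of a BMDP can swing exponentially often before it settles. For intervals and $L_p$ balls, the number of states alone limits the swings, and the average reward theory extends to compact action sets. For relative entropy balls, the number of states gives no such limit.

The examples of Theorem 2 use doubly exponentially small probabilities and doubly exponentially long horizons. Such horizons are unavoidable. The contraction property gives $\|\mathbf V^{\rm pes}_\alpha-\mathbf V^{\rm pes}_{\alpha'}\|_\infty\le|\alpha-\alpha'|/(1-\alpha)$, so each swing shrinks $1-\alpha$ by a constant factor.

Two questions remain open. When the number of actions is unrestricted, our bounds on the number of swings are $2^{\Omega(n)}$ and $2^{O(n\log n)}$. Theorem 8 does not close this gap, because it varies the policy and not the discount factor. Also, Theorem 4 rules out a uniform bound for relative entropy balls, but it does not decide whether Theorem 10 holds for them.

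## Appendix

### Proof of Lemma 6

Fix an order of the states. An interval set has a point that minimizes $q^TV$ for every $V$ sorted in that order [2, Lemma 13]. This covers $L_\infty$ balls. An $L_1$ ball has such a point too: move as much mass as possible, up to $\rho/2$, from the highest states of $J$ to the lowest one. For these sets, the left side of (5) can be made zero with one MDP per order.

Now let $1<p<\infty$ and $r:=\max(p,2)$. We use the uniform convexity of $L_p$ [16]: there is a constant $\kappa\in(0,1]$, depending only on $p$, such that

$$\|x\|_p,\|y\|_p\le1\ \Longrightarrow\ \Big\|\frac{x+y}2\Big\|_p\le1-\kappa\|x-y\|_p^r . \tag{9}$$

Set

$$\omega:=\frac{\eta}{36n^3},\qquad\gamma:=\frac{\kappa\,\omega^r}{6n^2}\le\omega,$$

and let $K$ be the least integer with $L:=(1+\gamma)^K\ge1/\gamma$.

**The set $\mathcal N$.** Call two vectors equivalent if they give the same sign ($-$, $0$ or $+$) to every linear form

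$$\big(V(j)-V(b)\big)-(1+\gamma)^k\big(V(l)-V(b)\big),\qquad j,l,b\in S,\quad0\le k\le K .$$

A family of $H$ linear forms on $\mathbb R^n$ has at most $\sum_{d\le n}2^d\binom Hd\le(2H+1)^n$ sign patterns. Here $H=n^3(K+1)$ and $K=O(\gamma^{-2})$, so there are $(n/\eta)^{O(n)}$ classes. Equivalent vectors order the states in the same way, including ties.

For each class, pick a representative $V'$ and build one MDP as follows. In an interval set, use the point given by the order of $V'$. In a ball $\mathcal C$ with parameters $J,\hat q,\rho$, let $b$ minimize $V'$ on $J$ and put $Y'_j:=V'(j)-V'(b)$ for $j\in J$. List the states with $Y'_j>0$ in decreasing order of $Y'$. Cut the list wherever the ratio of consecutive entries exceeds $L$. This gives blocks $J_1,\dots,J_d$. The states with $Y'_j=0$, among them $b$, form a last block $J_{d+1}$. Choose the row $w$ to be a lexicographic minimizer over $q\in\mathcal C$ of

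$$\Big(\sum_{j\in J_1}q_jY'_j,\ \dots,\ \sum_{j\in J_d}q_jY'_j\Big).$$

We show that $w$ satisfies (5) for every $V$ in the class. Put $Y_j:=V(j)-V(b)\ge0$ for $j\in J$, and let $q$ minimize $q^TY$ over $\mathcal C$. The left side of (5) equals $(w-q)^TY$. It vanishes if $\rho=0$. It also vanishes if $q^TY=0$, because the lexicographic minimum is then zero. Assume that neither case occurs.

Let $J_h$ be the first block on which $q$ is not zero, and let $I$ be the union of the later blocks. Then $b\in I$. Put $D:=\max\{Y_j:q_j>0\}>0$. The vectors $Y$ and $Y'$ determine the same cuts, so

$$Y_j\le\gamma D\qquad(j\in I). \tag{10}$$

**The row $w$ is nearly optimal.** Within $J_h$, consecutive ratios of $Y$ and of $Y'$ agree up to a factor $1+\gamma$. Hence some positive multiple $\hat Y$ of $Y'$ satisfies $(1-n\gamma)Y\le\hat Y\le Y$ on $J_h$. By lexicographic minimality, $w$ vanishes on the blocks before $J_h$, and $\sum_{J_h}(w_j-q_j)\hat Y_j\le0$. Therefore

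$$(w-q)^TY\le n\gamma\sum_{j\in J_h}(w_j-q_j)^+Y_j+\sum_{j\in I}(w_j-q_j)Y_j . \tag{11}$$

Since $n\gamma\le1/2$ and $|w_j-q_j|\le2\rho$,

$$\sum_{J_h}(w_j-q_j)^+Y_j\le2\sum_{J_h}(w_j-q_j)^+\hat Y_j\le2\sum_{J_h}(q_j-w_j)^+\hat Y_j\le4n\rho D .$$

The last step uses that $q_j>w_j$ implies $Y_j\le D$. Together with (10) and (11), this gives

$$(w-q)^TY\le6n^2\gamma\rho D. \tag{12}$$

**The row $w$ is close to $q$.** Let $\mathcal B:=\{x\in\mathbb R^J:\sum_jx_j=1,\ \|x-\hat q\|_p\le\rho\}$. The set $\mathcal C$ is cut from $\mathcal B$ by the affine constraints $x_j\ge0$, and the feasible point $\hat q$ lies in the relative interior of $\mathcal B$. So there are multipliers $\nu_j\ge0$ with $\nu_jq_j=0$ such that $q$ minimizes $x^TW$ over all of $\mathcal B$, where $W:=Y-\nu$ [17, Theorem 28.2]. We claim that

$$x\in\mathcal B,\quad(x-q)^TW\le6n^2\gamma\rho D\quad\Longrightarrow\quad\|x-q\|_p\le\omega\rho . \tag{13}$$

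Let $N:=\max\{z^TW:\sum_jz_j=0,\ \|z\|_p\le1\}$. Some entry of $W$ equals $D$, and $W_b\le0$, so $N\ge D/2$. Optimality of $q$ gives $(\hat q-q)^TW=\rho N$ and $\|q-\hat q\|_p=\rho$. For $x$ as in (13), the midpoint $y:=(x+q)/2$ satisfies $(\hat q-y)^TW\ge\rho N(1-6n^2\gamma)$. Hence $\|y-\hat q\|_p\ge\rho(1-\kappa\omega^r)$, and (9) proves the claim.

Since $(w-q)^TW=(w-q)^TY-\nu^Tw$, statements (12) and (13) give $\|w-q\|_\infty\le\omega\rho$.

**Every state in $I$ receives substantial mass.** Put $z:=q-\hat q$, and let $z_l$ be its largest entry. The entries of $z$ sum to zero and $\|z\|_1\ge\rho$, so $z_l\ge\rho/(2n)$. In particular $q_l>0$, and so $W_l=Y_l\ge0$.

Take $j\in I$. Exchanging the entries $j$ and $l$ of $z$ and adding $\hat q$ gives a point $x\in\mathcal B$. By (10),

$$(x-q)^TW=(z_l-z_j)(W_j-W_l)\le2\rho\gamma D .$$

So (13) gives $z_l-z_j\le\omega\rho$. Since $q_j\ge z_j$, we obtain

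$$w_j\ge\frac\rho{2n}-2\omega\rho\ge\frac\rho{4n}\qquad(j\in I). \tag{14}$$

**Proof of (5).** On $J_h$ we have $(w_j-q_j)^+\le\min(w_j,2\rho)$. On $I$, (14) gives $w_j-q_j\le\omega\rho\le4n\omega\min(w_j,2\rho)$. Substituting in (11),

$$(w-q)^TY\le4n\omega\sum_{j\in J}\min(w_j,2\rho)\,Y_j .$$

For any $\zeta$ we have $Y_j\le|V(j)-\zeta|+|V(b)-\zeta|$. Also $\rho\le4nw_b$ by (14). Therefore

$$\sum_{j\in J}\min(w_j,2\rho)\,Y_j\le\sum_jw_j|V(j)-\zeta|+2n\rho\,|V(b)-\zeta|\le9n^2\sum_jw_j|V(j)-\zeta| .$$

Since $4n\omega\cdot9n^2=\eta$, this is (5). ∎
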